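\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\E}{\mathrm{E}}

\title{Alphabet Sizes in Canonical Inner Bounds:\\ A Short Proof by Time Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jana showed that, for finite-alphabet sources, each extreme point of the canonical inner bound of multiterminal source coding is attained with auxiliary alphabets no larger than the source alphabets. We give a short, self-contained proof. A test channel with more outputs than inputs is a time sharing of two channels with fewer outputs, and supermodularity allows the rates to be divided between the two. The argument uses no corner points, supporting hyperplanes, Carath\'eodory theorem or nondegeneracy assumption.
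\end{abstract}

\section{Introduction}
\label{sec:intro}

Single-letter regions in source coding are described by auxiliary random variables, and the cost of evaluating a region depends on how many values these variables may take. For the Wyner--Ahlswede--K\"orner \cite{Wyner,AK}, Wyner--Ziv \cite{WZ} and Berger--Yeung \cite{BY} problems, the classical bounds give an auxiliary alphabet $\Zcal_k$ one or two more letters than the associated source alphabet $\Xcal_k$. Gu and Effros \cite{GE}, and then Gu, Jana and Effros \cite{GJE}, used linear programming to dispense with the extra letters when computing several regions with one auxiliary variable. Jana \cite{Jana} obtained $|\Zcal_k|\le|\Xcal_k|$ at the extreme points of a \emph{canonical} inner bound, which has any number of encoders and includes the Berger--Tung bound \cite{Berger,Tung}. That theorem supplies, for instance, the alphabet sizes in Courtade and Weissman's solution of the two-encoder problem under logarithmic loss \cite{CW}. The purpose of this note is to prove it more simply.

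The proof in \cite{Jana} has three stages. It finds all $M!$ corner points of the rate polyhedron of $M$ encoders, assuming that no accidental Markov chain holds. It then passes from extreme points to minimizers of weighted sums. Finally, it shrinks the alphabets of a minimizer by the Fenchel--Eggleston--Carath\'eodory theorem. Known tools shorten two of these stages. The rate polyhedron is a contra-polymatroid (see \cite{CB}), so its corners can be quoted from Edmonds' greedy theorem \cite{Edmonds}, and the perturbation method of Gohari and Anantharam \cite{GA} can replace the last stage. Even this shortened route rests on a classification of corners. It also calls for a further argument at extreme points that are not the unique minimizer of any weighted sum.

We shall neither locate a corner nor optimize a weighted sum. Instead we show that \emph{every} point attained with $|\Zcal_k|>|\Xcal_k|$ is an average of two points attained with a smaller $\Zcal_k$. An extreme point must equal both, and the theorem follows by induction. To find the two points, we use one linear dependence to extract from $Z_k$ a coin toss that is independent of the sources. Conditioning on the toss gives two smaller test channels, and we divide the rates between them one encoder at a time.

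Both ingredients have precedents. The two channels are the endpoints of the perturbation in \cite[Sec.~IV]{GA}, and a similar splitting of quantum measurements appears in Davies \cite{Davies}. Their averaging property is the counterpart of the linearity established in \cite[Sec.~5]{Jana}. The division of rates is the real-valued case of Frank's sandwich theorem \cite{Frank}, equivalently the sum rule for submodular polyhedra \cite[Ch.~44]{Schrijver}. We prove it in full, by a short induction patterned on the Hahn--Banach extension step. What we add is the observation that these two facts yield the theorem directly. Only linear algebra and basic properties of entropy are assumed.

\section{Canonical Inner Bound}
\label{sec:CIB}

We adopt the setting of \cite{Jana}. Sources $X=(X_1,\dots,X_M)$ with finite alphabets $\Xcal_1,\dots,\Xcal_M$, side information $S$ and a target $V$ have a given joint probability mass function $p(x,s,v)$. Also given are an integer $0\le J\le M$ and bounded distortion measures $d_l:\Vcal\times\hat{\Vcal}_l\to[0,\infty)$, $1\le l\le L$. The letters $A,B,C$ denote subsets of $\{1,\dots,M\}$, and we write $X_A=(X_i)_{i\in A}$ and $R(A)=\sum_{i\in A}R_i$.

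\begin{definition}
\label{def:A}
A \emph{scheme} consists of test channels $q_i(z_i|x_i)$, $1\le i\le M$, with finite output alphabets $\Zcal_i$, and of reconstruction maps $\psi_l$ with values in $\hat{\Vcal}_l$, $1\le l\le L$. For $i\le J$ we require $\Zcal_i=\Xcal_i$ and $Z_i=X_i$. With $Z=(Z_1,\dots,Z_M)$, the distribution of $(X,S,V,Z)$ is
\begin{equation}
\label{eq:joint}
p(x,s,v)\prod_{i=1}^M q_i(z_i|x_i).
\end{equation}
The scheme \emph{realizes} a vector $(R,D)\in\mathbb{R}^M\times\mathbb{R}^L$ if
\begin{align}
R(A)&\ge f(A):=I(X_A;Z_A|Z_{A^c},S) &&\text{for all } A, \label{eq:rate}\\
D_l&\ge \Delta_l:=\E\, d_l(V,\psi_l(Z,S)) &&\text{for all } l. \label{eq:dist}
\end{align}
The canonical inner bound $\Acal_1^*$ is the set of vectors realized by some scheme.
\end{definition}

For $A=\emptyset$, condition \eqref{eq:rate} reads $0\ge0$. Call a scheme \emph{small} if $|\Zcal_k|\le|\Xcal_k|$ for all $k$. Call $y\in\Acal_1^*$ \emph{extreme} if $y=\lambda y^0+(1-\lambda)y^1$, with $y^0,y^1\in\Acal_1^*$ and $0<\lambda<1$, forces $y^0=y^1=y$. The set $\Acal_1^*$ need not be convex, but every extreme point of its convex hull is extreme in this sense.

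\begin{theorem}
\label{th:main}
In the above setting,
\begin{enumerate}
\item[(a)] each extreme point of $\Acal_1^*$ is realized by a small scheme;
\item[(b)] each point of $\Acal_1^*$ is a finite convex combination of points realized by small schemes.
\end{enumerate}
\end{theorem}

Part (a) is the main result of \cite{Jana}, stated there as Lemma~2.2. Part (b) is the form needed when time sharing is allowed. In Sec.~\ref{sec:rate} we show how to divide a rate vector between two rate regions. In Sec.~\ref{sec:dec} we reduce the theorem to the removal of one letter, and in Sec.~\ref{sec:TS} we remove that letter.

\section{Additivity of Rate Regions}
\label{sec:rate}

A real set function $g$ is \emph{supermodular} if $g(A\cup B)+g(A\cap B)\ge g(A)+g(B)$ for all $A,B$. We begin with a well-known fact (see, e.g., \cite{CB}).

\begin{lemma}
\label{le:super}
For every scheme, the function $f$ in \eqref{eq:rate} is supermodular.
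\end{lemma}

\begin{proof}
By \eqref{eq:joint}, $H(Z_A|X_A,Z_{A^c},S)=\sum_{i\in A}H(Z_i|X_i)$. Hence
\[
f(A)=H(Z|S)-H(Z_{A^c}|S)-\sum_{i\in A}H(Z_i|X_i),
\]
which gives $f(A\cup B)+f(A\cap B)-f(A)-f(B)=I(Z_{A^c};Z_{B^c}|Z_{A^c\cap B^c},S)\ge0$.
\end{proof}

The next lemma is the sandwich theorem \cite{Frank}: it places an additive set function between $g_0$ and $R-g_1$.

\begin{lemma}
\label{le:divide}
Let $g_0,g_1$ be supermodular with $g_0(\emptyset)=g_1(\emptyset)=0$, and suppose that $R(A)\ge g_0(A)+g_1(A)$ for all $A$. Then $R=r^0+r^1$ for some $r^0,r^1\in\mathbb{R}^M$ such that $r^t(A)\ge g_t(A)$ for all $A$ and $t=0,1$.
\end{lemma}

\begin{proof}
For any division $R=r^0+r^1$, put
\[
F(A,B)=\bigl[r^0(A)-g_0(A)\bigr]+\bigl[r^1(B)-g_1(B)\bigr].
\]
Supermodularity gives
\begin{equation}
\label{eq:sub}
F(A,B)+F(A',B')\ge F(A\cup A',B\cup B')+F(A\cap A',B\cap B').
\end{equation}
Let $\Pcal_j$ consist of the pairs $(A,B)$ such that $A$ and $B$ agree outside $\{1,\dots,j\}$. We show by induction on $j$ that some division has $F\ge0$ on $\Pcal_j$. The case $j=M$ yields the lemma, on taking $B=\emptyset$ or $A=\emptyset$.

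For $j=0$ any division will do, by hypothesis. Suppose $F\ge0$ on $\Pcal_{j-1}$. The pairs in $\Pcal_j\setminus\Pcal_{j-1}$ are of two kinds: those with $j\in A\setminus B$, and those with $j\in B\setminus A$. Moving an amount $\delta\in\mathbb{R}$ from $r^1_j$ to $r^0_j$ leaves $F$ unchanged on $\Pcal_{j-1}$, and adds $\delta$ to $F$ on all pairs of the first kind. Choose $\delta$ so that the least value of $F$ on the first kind becomes $0$, attained at $(A,B)$, say.

Now let $(A',B')$ be of the second kind. Then $j$ belongs to both unions in \eqref{eq:sub} and to neither intersection, so both pairs on the right lie in $\Pcal_{j-1}$. Since $F(A,B)=0$, we get $F(A',B')\ge0$. Thus $F\ge0$ on $\Pcal_j$.
\end{proof}

\section{Two-Point Decomposition in $\boldsymbol{\Acal_1^*}$}
\label{sec:dec}

Both parts of Theorem~\ref{th:main} reduce to the following statement, which is proved in Sec.~\ref{sec:TS}.

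\begin{lemma}
\label{le:step}
Let $y$ be realized by a scheme with $|\Zcal_k|>|\Xcal_k|$ for some $k$. Then $y=\lambda_0y^0+\lambda_1y^1$, where $\lambda_0,\lambda_1>0$ sum to one, and each $y^t$ is realized by a scheme in which $\Zcal_k$ is smaller and the other alphabets are unchanged.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Use induction on the total size $\sum_i|\Zcal_i|$ of a scheme realizing $y$. If the scheme is small, there is nothing to prove. Otherwise take $y^0,y^1$ from Lemma~\ref{le:step}. If $y$ is extreme, then $y=y^0$, so $y$ itself is realized with a smaller total size, and (a) follows. For (b), apply the induction hypothesis to $y^0$ and $y^1$.
\end{proof}

\section{Time-Sharing Properties}
\label{sec:TS}

Fix $y=(R,D)$, a scheme and an index $k$ as in Lemma~\ref{le:step}; necessarily $k>J$. If some letter $z_k$ has $q_k(z_k|x_k)=0$ for all $x_k$, we delete it, and the lemma holds with $y^0=y^1=y$. So assume that there is no such letter.

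\subsection{Choice of Time-Sharing Variable}

The homogeneous system
\[
\sum_{z_k\in\Zcal_k}q_k(z_k|x_k)\,h(z_k)=0,\qquad x_k\in\Xcal_k,
\]
has more unknowns than equations, and hence a solution $h\ne0$. This $h$ is not constant, because $q_k(\cdot|x_k)$ sums to one. Put
\[
\theta_1=\frac{h-\min h}{\max h-\min h},\qquad \theta_0=1-\theta_1,\qquad
\lambda_t=\sum_{z_k}q_k(z_k|x_k)\,\theta_t(z_k).
\]
By the choice of $h$, the numbers $\lambda_0,\lambda_1$ do not depend on $x_k$, and they sum to one. Each $\theta_t$ maps $\Zcal_k$ into $[0,1]$. It takes the value $1$, so $\lambda_t>0$. It also takes the value $0$, so the test channel
\[
q_k^t(z_k|x_k)=q_k(z_k|x_k)\,\theta_t(z_k)/\lambda_t
\]
never outputs some letter of $\Zcal_k$. Define \emph{scheme $t$} by replacing $q_k$ with $q_k^t$, deleting that letter, and restricting the maps $\psi_l$ accordingly. Write $f_t$ and $\Delta^t_l$ for its quantities in \eqref{eq:rate} and \eqref{eq:dist}.

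Now adjoin to the original variables a coin toss $T\in\{0,1\}$ with
\begin{equation}
\label{eq:coin}
\Pr(T=t\,|\,X,S,V,Z)=\theta_t(Z_k).
\end{equation}
The distribution of $(T,X,S,V,Z)$ is then
\[
\lambda_t\;p(x,s,v)\,q_k^t(z_k|x_k)\prod_{i\ne k}q_i(z_i|x_i).
\]
Thus $\Pr(T=t)=\lambda_t$, and given $T=t$ the variables follow scheme $t$. Summing over $z_k$ shows further that $T$ is independent of $(X,S,V,(Z_i)_{i\ne k})$.

\subsection{Rate and Distortion Components}

\begin{lemma}
\label{le:avg}
We have $f=\lambda_0f_0+\lambda_1f_1$, and $\Delta_l=\lambda_0\Delta_l^0+\lambda_1\Delta_l^1$ for all $l$.
\end{lemma}

\begin{proof}
For all $A$ and $C$,
\[
H(X_A|Z_C,S)=H(X_A|Z_C,S,T).
\]
This follows from \eqref{eq:coin} if $k\in C$, and from the independence just noted if $k\notin C$. Taking $C=A^c$ and $C=\{1,\dots,M\}$ and subtracting, we obtain
\[
f(A)=I(X_A;Z_A|Z_{A^c},S,T)=\lambda_0f_0(A)+\lambda_1f_1(A).
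\]
The identity for $\Delta_l$ is the law of total expectation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:step}]
By Lemmas~\ref{le:super} and~\ref{le:avg}, the functions $g_t=\lambda_tf_t$ and the vector $R$ satisfy the hypotheses of Lemma~\ref{le:divide}. Let $R=r^0+r^1$ be the resulting division, and set
\[
R^t=r^t/\lambda_t,\qquad D^t_l=\Delta^t_l+(D_l-\Delta_l).
\]
Then $R^t(A)\ge f_t(A)$ for all $A$ and $D^t_l\ge\Delta^t_l$ for all $l$, so scheme $t$ realizes $y^t=(R^t,D^t)$. Finally, $\lambda_0R^0+\lambda_1R^1=R$ by construction, and $\lambda_0D^0+\lambda_1D^1=D$ by Lemma~\ref{le:avg}.
\end{proof}

\end{document}
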